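# Principal Flows in Euclidean Space: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Panaretos, Pham, and Yao (2014) showed that principal flows reduce to principal components when the sample space is Euclidean, the covariance is global, and the flow starts at the mean. We give a simpler proof. For the first flow, it consists of a single pointwise inequality, obtained by letting the covariance matrix act on the velocity of the curve instead of on the eigenvector. No eigenvalue perturbation theory is used. For the $k$th flow, one differentiation replaces Weyl's inequality. Both arguments assume that the eigenvector field is defined along the principal segment, and that the eigenvalue concerned is simple and positive on the open domain of the field. Under the latter assumption alone, a first variation shows that no curve other than the segment can be optimal. This covers a case that the original argument leaves open. In the same setting, it also shows that no flow of order $k\ge2$ exists once the length bound reaches the square root of the gap between the $(k-1)$th and $k$th eigenvalues at the mean.

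KEY WORDS: Covariance tensor field; Euler–Lagrange method; Principal component analysis; Principal flow; Spectral gap.

## 1. INTRODUCTION

A nonlinear extension of principal component analysis (PCA) is expected to give back ordinary PCA in the linear setting. This is not automatic for the principal flows of Panaretos, Pham, and Yao (2014), hereafter PPY. A principal flow is a curve of bounded length that maximizes the work done by an eigenvector field of the covariance. Since the covariance is taken about the moving point, the field bends even in a flat space. The main theoretical result of PPY (Propositions 5.1 and 5.2) is that the optimal curves are nevertheless straight, provided that the space is Euclidean, the covariance is global, and the starting point is the mean.

Their proof is short, and is the only one of which we are aware. It follows the eigenvalue of the covariance as the base point moves, bounds it by Weyl's inequality, and examines the case of equality. Later work has concentrated on related constructions. Yao and Pham (2016) gave a Euclidean reduction for principal sub-manifolds, and Yao, Xia, and Fan (2019) gave one for flows with fixed endpoints; both concern different variational problems. Akhøj et al. (2023) replaced the variational problem by a Hamiltonian system. The Euclidean eigenvector fields themselves are normal to a family of confocal quadrics (Dragović and Gajić 2022).

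This article shows that the moving eigenvalue is not needed for the first flow (Section 3). By the symmetry of the covariance matrix, the work can be bounded using only the covariance at the mean, and optimality and uniqueness come out of the same line. For higher order flows, we obtain the required bound by differentiating once (Section 4). There we also treat the case of a small spectral gap, where comparison with a straight segment is not enough. All proofs are in the Appendix, and none relies on a result of PPY.

We retain from PPY the decomposition (1) below and the strategy of comparing integrands at equal arc length. The derivative formula (A.2) is an instance of the classical Hellmann–Feynman identity (Feynman 1939; Magnus 1985). For the leading eigenvalue it appears, up to a constant factor, in Yao, Xia, and Fan (2019, sec. 2.1), who use it to argue that following the field is locally optimal. The differential equation in (A.4) is the Euler–Lagrange equation of PPY, and the accompanying endpoint condition is the usual natural boundary condition.

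## 2. PRINCIPAL FLOWS

### 2.1 Preliminaries

Let $x_1,\dots,x_n$ lie in a Euclidean space, identified with $\mathbb R^d$, and place the origin at their mean. The global covariance about $x$ (scale $h=\infty$ in PPY) is

$$
\Sigma(x)=\frac1n\sum_{i=1}^n(x_i-x)(x_i-x)^\top=S+xx^\top,\qquad S=\Sigma(0), \tag{1}
$$

because the cross terms sum to zero. Let $a_1\ge\dots\ge a_d\ge0$ be the eigenvalues of $S$.

Fix an order $k$. Throughout, $N$ is an open neighborhood of $0$ on which the $k$th largest eigenvalue $\lambda(x)$ of $\Sigma(x)$ is simple and positive, and $u(x)$ is a corresponding unit eigenvector, continuous on $N$. The force field is

$$
W(x)=\lambda(x)u(x)=\Sigma(x)u(x),\qquad x\in N.
$$

These data are part of the definition of a principal flow in PPY, who require the first $k+1$ eigenvalues to be distinct and $W$ to be differentiable on an open neighborhood of the mean. We write $e=u(0)$ for the $k$th principal component and $a=a_k$, and we set

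$$
\rho=\sqrt{a_{k-1}-a_k}\quad(k\ge2),\qquad \rho=\infty\quad(k=1).
$$

On the principal axis, the field is explicit. Passing from $S$ to $\Sigma(te)=S+t^2ee^\top$ raises the eigenvalue of $e$ to $a+t^2$ and leaves the other eigenpairs unchanged. So $a+t^2$ is the $k$th eigenvalue for $|t|<\rho$. If $k\ge2$, it meets $a_{k-1}$ at $|t|=\rho$, and hence $\pm\rho e\notin N$. Let $I$ be the largest open interval about $0$ on which $te\in N$. Then $I\subset(-\rho,\rho)$ and, by continuity of $u$,

$$
u(te)=e,\qquad W(te)=(a+t^2)e,\qquad t\in I. \tag{2}
$$

### 2.2 Definition of Principal Flows

Given $0<L<\infty$, let $\Gamma_L$ be the class of injective, unit speed, $C^2$ curves $\gamma:[0,r]\to N$ with $0<r\le L$, $\gamma(0)=0$, and $\dot\gamma(0)=e$. The work along such a curve is the line integral

$$
J(\gamma)=\int_0^r\langle\dot\gamma(t),W(\gamma(t))\rangle\,dt .
$$

*Definition 2.1 (Principal Flow).* The forward half of a $k$th principal flow is a maximizer of $J$ over $\Gamma_L$. The backward half is a minimizer of $J$ over the corresponding class with initial velocity $-e$.

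This is the definition of PPY when $L=1$. Replacing $u$ by $-u$ exchanges the two halves, so it suffices to treat the forward one. The candidate solution is the principal segment

$$
\gamma_*(t)=te,\qquad 0\le t\le L .
$$

By (2), its integrand is $a+t^2$ whenever it lies in $N$. Every competitor has unit speed and therefore satisfies

$$
\|\gamma(t)\|\le t. \tag{3}
$$

## 3. THE FIRST PRINCIPAL FLOW

The statement below, taken with $L=1$ and applied to both halves, is Proposition 5.1 of PPY. The requirement that the segment lie in $N$ is implicit there, since its work would otherwise be undefined.

*Proposition 3.1.* Let $k=1$, and suppose that $\gamma_*$ lies in $N$. Then $\gamma_*$ is the unique maximizer of $J$ over $\Gamma_L$.

The proof rests on the chain

$$
\langle\dot\gamma,\Sigma(\gamma)u\rangle=\langle\Sigma(\gamma)\dot\gamma,u\rangle\le\|S\dot\gamma\|+t^2\le a+t^2,
$$

whose last step is an equality only when the velocity is a first principal component.

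Away from the axis, this uses nothing about $u$ except its length. The conclusion thus holds for $W=\Sigma u$ with any Borel field of unit vectors $u$ that equals $e$ on the segment. In particular, sign choices and multiple eigenvalues off the axis are irrelevant to the first flow.

## 4. HIGHER ORDER PRINCIPAL FLOWS

If the work is defined for every curve that PPY admit, then it is defined for the segment. In that situation, the higher order result is nearly as quick to prove.

*Proposition 4.1.* Let $k\ge1$, and suppose that $\gamma_*$ lies in $N$ (which forces $L<\rho$). Then $\gamma_*$ is the unique maximizer of $J$ over $\Gamma_L$.

Proposition 5.2 of PPY places no condition on $\rho$. It asserts that, for $L=1$ and $k\ge2$, any optimum follows the principal axis up to time $\rho$. When $\rho<1$, their argument compares the integrands only up to that time. This does not settle the matter, since a curve could lose work early in order to reach a region where it gains more later. The next result does not assume that the segment is admissible.

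*Proposition 4.2.* Let $k\ge1$, and let $N$ and $u$ be as in Section 2.1. If $\gamma$ maximizes $J$ over $\Gamma_L$, then $\gamma=\gamma_*$.

This gives Proposition 5.2 of PPY for every value of $\rho$ (for $\rho>1$, their time interval must of course end at $1$, where the curves do). Together with Proposition 4.1, it also decides existence.

*Corollary 4.3.* In the setting of Section 2.1, $J$ has a maximizer over $\Gamma_L$ if and only if $\gamma_*$ lies in $N$. In particular, there is no maximizer if $k\ge2$ and $L^2\ge a_{k-1}-a_k$.

For example, the four points $(\pm\sqrt2,0)$, $(0,\pm1)$ have $S=\operatorname{diag}(1,1/2)$. The eigenvalues of $\Sigma(x)$ are distinct except at $x=(0,\pm1/\sqrt2)$. Yet these data have no second principal flow with $L=1$, however $N$ is chosen.

## 5. DISCUSSION

For the first flow, the simplification lies in never estimating the spectrum of $\Sigma(x)$ off the axis. Weyl's inequality and its equality case drop out, and uniqueness follows from the defining property of the first principal component. Proposition 4.1 likewise needs no min–max principle. The longer argument for Proposition 4.2 is required only when the segment leaves the domain of the field, a case that the earlier proof does not complete.

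Corollary 4.3 shows that, with $L=1$, Proposition 5.2 of PPY holds vacuously when $\rho\le1$. Its intended local meaning is recovered by lowering the length bound. The points at which $\lambda$ is simple and positive, with eigenvector not orthogonal to $e$, form an open set containing $te$ for all $|t|<\rho$. Take this set as $N$, with the orientation $\langle u,e\rangle>0$. Proposition 4.1 then applies to every $L<\rho$. Its proof uses the field only at times $t<r$, so it also covers $L=\rho<\infty$ if the terminal point of a curve is allowed to lie outside $N$.

All of the above depends on (1). We make no claim about curved manifolds or finite scales $h$.

## APPENDIX

### Proofs of Formal Statements

*Proof of Proposition 3.1.* Let $\gamma\in\Gamma_L$. By the symmetry of $\Sigma$, followed by (1), the Cauchy–Schwarz inequality, and (3),

$$
\langle\dot\gamma,W(\gamma)\rangle
=\big\langle S\dot\gamma+\langle\gamma,\dot\gamma\rangle\gamma,\;u(\gamma)\big\rangle
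\le\|S\dot\gamma\|+t^2\le a+t^2. \tag{A.1}
$$

The right-hand side is positive and is the integrand of $\gamma_*$. Hence $J(\gamma)\le J(\gamma_*)$, and equality requires $r=L$ and $\|S\dot\gamma\|\equiv a$. Since $a$ is the simple largest eigenvalue of $S$, the latter means that $\dot\gamma(t)=\pm e$ for every $t$. By continuity, $\dot\gamma\equiv e$. □

The remaining two proofs use the gradient of $\lambda$. The pair $(u,\lambda)$ is a continuous solution of the polynomial equations $\Sigma(x)u=\lambda u$ and $\|u\|^2=1$. Their Jacobian in $(u,\lambda)$ is invertible because $\lambda$ is simple, so $u$ and $\lambda$ are smooth by the implicit function theorem. Now differentiate $\lambda=\langle u,(S+xx^\top)u\rangle$. The terms containing derivatives of $u$ vanish, as these derivatives are orthogonal to $\Sigma u=\lambda u$. What remains is

$$
\nabla\lambda(x)=2\langle x,u(x)\rangle\,u(x). \tag{A.2}
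$$

*Proof of Proposition 4.1.* Let $\gamma\in\Gamma_L$. By (A.2), $\|\nabla\lambda(x)\|\le2\|x\|$. Together with (3), this yields

$$
|\langle\dot\gamma(t),W(\gamma(t))\rangle|\le\lambda(\gamma(t))\le a+2\int_0^t\|\gamma(s)\|\,ds\le a+t^2. \tag{A.3}
$$

Hence $J(\gamma)\le J(\gamma_*)$, and equality requires $r=L$ and $\|\gamma(s)\|=s$ for all $s$. A curve of length $L$ whose endpoints are at distance $L$ is straight, and its initial velocity identifies it as $\gamma_*$. □

*Proof of Proposition 4.2.* Let $\gamma:[0,r]\to N$ be a maximizer, and consider $C^2$ maps $\phi:[0,r]\to\mathbb R^d$ that vanish near $0$. If $\phi$ is small in $C^1$, then $\gamma+\phi$ is a regular injective curve in $N$ with the same initial data. If its length $\ell(\gamma+\phi)$ equals $r$, then its arc length parameterization belongs to $\Gamma_L$ and has the same work. Thus $\phi=0$ locally maximizes $J(\gamma+\phi)$ subject to $\ell(\gamma+\phi)=r$.

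Write $DW$ for the Jacobian matrix of $W$, and put $\Omega=DW-DW^\top$. After integration by parts, the first variations are

$$
J'(\phi)=\langle W(\gamma(r)),\phi(r)\rangle-\int_0^r\langle\Omega(\gamma)\dot\gamma,\phi\rangle\,dt,
$$

$$
\ell'(\phi)=\int_0^r\langle\dot\gamma,\dot\phi\rangle\,dt=\langle\dot\gamma(r),\phi(r)\rangle-\int_0^r\langle\ddot\gamma,\phi\rangle\,dt .
$$

Taking $\dot\phi_0=\chi\dot\gamma$, with $\chi\ge0$ a bump function supported in $(0,r)$, gives $\ell'(\phi_0)>0$. Lagrange's rule, applied to the two-parameter families $\gamma+\varepsilon_0\phi_0+\varepsilon\phi$, then gives $J'=\mu\ell'$ with $\mu=J'(\phi_0)/\ell'(\phi_0)$. Testing first with $\phi(r)=0$ and then with arbitrary $\phi(r)$, we obtain

$$
\mu\ddot\gamma=\Omega(\gamma)\dot\gamma,\qquad \mu\dot\gamma(r)=W(\gamma(r)). \tag{A.4}
$$

The second equation shows that $|\mu|=\lambda(\gamma(r))>0$. The first is therefore a second-order ODE with smooth right-hand side, and its solutions are determined by their initial position and velocity.

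The line $t\mapsto te$, $t\in I$, solves this ODE. Indeed, differentiating (2) gives $DW(te)e=2te$. Also, $DW^\top u=\nabla\lambda$ because $\|u\|=1$, so (A.2) gives $DW(te)^\top e=2te$. Thus $\Omega(te)e=0$.

It follows that $\gamma(t)=te$ on $[0,r]\cap I$. If $b=\sup I$ were at most $r$, continuity would give $be=\gamma(b)\in N$, contradicting the maximality of $I$. So $\gamma(t)=te$ on all of $[0,r]$. Finally, if $r<L$, the segment could be prolonged within the open set $N$, which increases the work by (2). Hence $r=L$ and $\gamma=\gamma_*$. □

*Proof of Corollary 4.3.* Combine Propositions 4.1 and 4.2, and recall that $\rho e\notin N$ when $k\ge2$. □

## REFERENCES

Akhøj, M., Benn, J., Grong, E., Sommer, S., and Pennec, X. (2023), "Principal Subbundles for Dimension Reduction," arXiv:2307.03128.

Dragović, V., and Gajić, B. (2022), "Orthogonal and Linear Regressions and Pencils of Confocal Quadrics," arXiv:2209.01679.

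Feynman, R. P. (1939), "Forces in Molecules," *Physical Review*, 56, 340–343.

Magnus, J. R. (1985), "On Differentiating Eigenvalues and Eigenvectors," *Econometric Theory*, 1, 179–191.

Panaretos, V. M., Pham, T., and Yao, Z. (2014), "Principal Flows," *Journal of the American Statistical Association*, 109, 424–436.

Yao, Z., and Pham, T. (2016), "Principal Sub-manifolds," arXiv:1604.04318 (later versions with B. Eltzner).

Yao, Z., Xia, Y., and Fan, Z. (2019), "Fixed Boundary Flows," arXiv:1904.11332, version of April 2019 (later titled "Random Fixed Boundary Flows").
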